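# The worst-case gain from k inertial steps in projection-type algorithms for solving mixed split feasibility problems

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H09, 47J25, 65K10, 90C25, 90C60

**Keywords:** Hybrid projection algorithm; Inertial multistep method; Lower complexity bound; Shrinking projection algorithm; Split feasibility problem

## Abstract

We study how much $k$-step inertia can accelerate the hybrid and shrinking projection algorithms of Ha, Reich, Tuyen and Thu. Explicit nonpositive inertial parameters reduce the least value of the proximity function in $T\ge k+2$ iterations to $O(1/(kT))$, without any knowledge of operator norms. Our main results are lower bounds. They hold for deterministic, possibly adaptive, rules with bounded inertial parameters and relaxation parameters bounded away from zero. For the hybrid algorithm, the order $1/(kT)$ is optimal among all such rules that never give the very first step a negative coefficient. For the shrinking algorithm, it is optimal among those that form convex combinations of the last $k+1$ iterates; moreover, if $k$ is fixed and the relaxation parameter is constant, no such rule improves on the order $1/T$, whatever its signs. In both algorithms, bounded nonnegative inertia gains at most a constant factor independent of $k$.

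## 1. Introduction

Ha et al. [1] have recently proposed two algorithms for the *mixed split feasibility problem* (MSFP, for short) of Reich et al. [2]. The data of this problem are as follows.

(A1) $C\subset\mathbb H$ and $Q_i\subset\mathbb H_i$, $i=1,\dots,N$, are nonempty closed convex subsets of real Hilbert spaces.

(A2) $\mathcal P_i:\mathbb H\to\mathbb H_i$ and $\mathcal L_i:\mathbb H_i\to\mathcal H$ are bounded and linear, where $\mathcal H$ is another real Hilbert space, and $y\in\mathcal H$.

(A3) The set $\Omega=\{x\in C:\mathcal P_ix\in Q_i\text{ for all }i,\ \sum_i\mathcal L_i\mathcal P_ix=y\}$ is nonempty.

One seeks a point of $\Omega$. The split feasibility problem (SFP, for short) of Censor and Elfving [3] is the case $N=1$, $\mathcal L_1=0$, $y=0$.

The algorithms of [1] belong to the hybrid [4,5] and shrinking [6] projection families. They evaluate a proximity function $f$ and its gradient at

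$$b_n=a_n+\sum_{j=1}^k\theta_n^j(a_{n-k+j}-a_{n-k+j-1}),\tag{1.1}$$

and they converge strongly for all bounded inertial parameters $\theta_n^j$. Several inertial steps are used in the hope of faster convergence, an idea that goes back to Polyak [7]; see also [8–11]. The experiments in [1, Remark 5.2] suggest that more steps help, but no rate is proved there.

The closest quantitative results are of three kinds. Pang [12] proved upper and lower bounds for Haugazeau's algorithm without inertia. Lan [13] and Chen et al. [14] obtained Nesterov's rate $O(T^{-2})$ for level methods in which $f$ is evaluated at averages over an unbounded number of iterates. Finally, there are lower bounds for the heavy-ball method and for gradient descent with prescribed parameters [15–17], which do not apply to the algorithms of [1]. The general oracle lower bound [18] has order $T^{-2}$ and does not involve $k$. This leaves two questions.

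**Question 1:** How much can be gained from $k$ inertial steps?

**Question 2:** Which inertial parameters produce the gain?

We answer them in terms of the normalized worst-case error $\mathcal E_T$ after $T$ iterations, defined in (3.3). An explicit rule with parameters in $[-1,0]$ gives $\mathcal E_T\le16/((k+2)T)$ for $T\ge k+2$ in both algorithms (Theorem 3.1). This part adapts Lan's averaging to a finite window.

Our main contribution consists of the following lower bounds (Theorems 3.2 and 3.3). They hold for deterministic adaptive rules with $|\theta_n^j|\le B$ and relaxation parameters $\alpha_n\in[\underline\alpha,2)$. The constant $c>0$ depends only on $B$ and $\underline\alpha>0$.

| Algorithm | Further assumption on the rule | Lower bound on $\mathcal E_T$ |
|---|---|---|
| Hybrid | $a_1-a_0$ never has a negative coefficient | $c/(kT)$ |
| Shrinking | (1.1) is a convex combination | $c/(kT)$ |
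| Shrinking | $\alpha_n$ is constant | $c/(k^6T)$ |
| Both | all $\theta_n^j\ge0$ | $c/T$ |

The assumption in the first row concerns only $k$ of the numbers $\theta_n^j$. It holds, for example, if inertia is switched on after $k+1$ iterations. In the first two classes, $k$ inertial steps are therefore worth a factor of exactly order $k$. The last row shows that such a gain requires negative parameters.

The proofs use a resisting oracle built from a smoothed maximum of affine functions, as in [18,19]. In the classical construction each new affine function is placed below its predecessor by a fixed margin, so the margin can only be of order $1/T$. We make the normals meet at slightly obtuse angles. The iterates then raise the affine functions that have not yet been revealed, and inertia can conceal this effect only for a time of order $k$. A margin of order $1/k$ can thus be maintained for arbitrarily long.

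Section 2 collects standard facts. Section 3 contains the theorems, and Section 4 gives their consequences.

## 2. Preliminaries

We write $P_W$ for the metric projection onto a nonempty closed convex set $W$, and $t_+=\max\{t,0\}$. Inequalities between coordinate vectors are understood componentwise.

**Lemma 2.1.** (see [20]) *A point $x'\in W$ equals $P_W(x)$ if and only if $\langle x-x',z-x'\rangle\le0$ for all $z\in W$. If $W$ is defined by finitely many inequalities $\langle g_j,z\rangle\ge t_j$, this holds if and only if $x'-x=\sum_j\mu_jg_j$ with $\mu_j\ge0$ and $\mu_j(\langle g_j,x'\rangle-t_j)=0$.*

Put $\mathcal Ax=(x,\mathcal P_1x,\dots,\mathcal P_Nx,\sum_i\mathcal L_i\mathcal P_ix)$ and $\mathcal Q=C\times Q_1\times\dots\times Q_N\times\{y\}$. The proximity function of [1] and its gradient are

$$f(x)=\tfrac12\operatorname{dist}(\mathcal Ax,\mathcal Q)^2,\qquad F(x)=\mathcal A^*(\mathcal Ax-P_{\mathcal Q}\mathcal Ax).$$

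We set $L=\|\mathcal A\|^2$.

**Lemma 2.2.** (see [20] and [1, (3.9)]) *The function $f$ is convex and vanishes exactly on $\Omega$. The map $F$ is $L$-Lipschitz, $\sqrt{2f}$ is $\sqrt L$-Lipschitz, and $\langle F(x),x-z\rangle\ge2f(x)$ for all $x\in\mathbb H$ and $z\in\Omega$.*

## 3. Main results

We first recall the algorithms of [1]. Starting from $a_{-k},\dots,a_0$, compute $b_n$ by (1.1), choose $\alpha_n\in(0,2)$, and put

$$U_n=\{z:\langle F(b_n),b_n-z\rangle\ge\alpha_nf(b_n)\},\qquad V_n=\{z:\langle z-a_n,a_0-a_n\rangle\le0\}.\tag{3.1}$$

**Algorithm 1 (hybrid).** Set $a_{n+1}=P_{U_n\cap V_n}(a_0)$.

**Algorithm 2 (shrinking).** Set $a_{n+1}=P_{W_n}(a_0)$, where $W_n=U_0\cap\dots\cap U_n$.

**Remark 3.1.** In [1], $U_n$ is written as $\{z:\|c_n-z\|\le\|b_n-z\|\}$, where $c_n=b_n-2\alpha_nf(b_n)F(b_n)/\|F(b_n)\|^2$, and $c_n=b_n$ if $F(b_n)=0$. Expanding the squares gives (3.1).

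Let $a_*=P_\Omega(a_0)$ and $R=\|a_*-a_0\|$. Lemma 2.2 gives $\Omega\subset U_n$. By Lemma 2.1 and induction, both algorithms are well defined, $\Omega\subset V_n$ and $a_{n+1}\in U_n\cap V_n$. Hence

$$\|a_{n+1}-a_n\|^2\le\|a_{n+1}-a_0\|^2-\|a_n-a_0\|^2,\qquad\|a_n-a_*\|^2\le R^2-\|a_n-a_0\|^2.\tag{3.2}$$

A *rule* chooses $\theta_n^1,\dots,\theta_n^k$ deterministically from $a_0,\dots,a_n$ and the values $f(b_l),F(b_l)$, $l<n$. It then chooses $\alpha_n$, for which it may also use $f(b_n)$ and $F(b_n)$. It may depend on the horizon $T$. Prescribed parameter sequences are a special case.

Fix $B\ge1$ and $\underline\alpha\in(0,2)$. A rule is *admissible* if always $|\theta_n^j|\le B$ and $\alpha_n\in[\underline\alpha,2)$. It is *averaging* if always $-1\le\theta_n^k\le\dots\le\theta_n^1\le0$, that is, if the weights of $a_{n-k},\dots,a_n$ in (1.1) are nonnegative. For a given algorithm and rule, define

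$$\mathcal E_T=\sup\ \min_{0\le n<T}\frac{\min\{f(a_n),f(b_n)\}}{LR^2},\tag{3.3}$$

where the supremum is over all instances of the MSFP and all starting points $a_{-k}=\dots=a_0\notin\Omega$.

**Theorem 3.1.** *Let $k\ge0$, $d=k+2$ and $\alpha_n\in[1,2)$. Take*

$$\theta_n^j=-\frac{i(i-1)}{(t+1)(t+2)},\qquad\text{where } t=n\bmod d,\quad i=(t-k+j)_+.\tag{3.4}$$

*Then both algorithms satisfy $\sum_{r\ge1}f(b_{rd-1})\le8LR^2/d^2$. In particular,*

$$\mathcal E_T\le\frac{16}{(k+2)T}\qquad\text{for all }T\ge k+2.$$

**Proof.** We apply the estimate of [13, Lemma 2] on each period. Fix $r\ge1$ and write $x_t=a_{(r-1)d+t}$ for $0\le t\le d$. Put $S_r=\sum_{t<d}\|x_{t+1}-x_t\|^2$, and define

$$z_0=x_0,\qquad z_{t+1}=\frac{tz_t+2x_{t+1}}{t+2}.$$

By induction, $t(t+1)(x_t-z_t)=\sum_{i=1}^ti(i-1)(x_i-x_{i-1})$. Hence, for $n=(r-1)d+t$ with $t<d$, (3.4) gives

$$b_n=\frac{tz_t+2x_t}{t+2},\qquad z_{t+1}-b_n=\frac{2(x_{t+1}-x_t)}{t+2}.$$

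The linearization $h$ of $f$ at $b_n$ satisfies $h\le f$. Also $h(x_{t+1})\le0$, because $x_{t+1}\in U_n$ and $\alpha_n\ge1$. Therefore

$$f(z_{t+1})\le h(z_{t+1})+\frac L2\|z_{t+1}-b_n\|^2\le\frac t{t+2}f(z_t)+\frac{2L\|x_{t+1}-x_t\|^2}{(t+2)^2}.$$

Multiplying by $(t+1)(t+2)$ and summing, we obtain $d(d+1)f(z_d)\le2LS_r$, so

$$\sqrt{2f(z_d)}\le2\sqrt{LS_r}/d.\tag{3.5}$$

Since $\|z_d-b_{rd-1}\|\le2\sqrt{S_r}/d$, Lemma 2.2 gives $f(b_{rd-1})\le8LS_r/d^2$. Finally, $\sum_rS_r\le R^2$ by (3.2), and $\lfloor T/d\rfloor\ge T/(2d)$. □

We now construct the instances for the lower bounds. Put $\varepsilon=\underline\alpha/8<1/4$. The construction depends on integers $T_0\ge1$, $K\ge2$ and numbers $0<\gamma\le\eta\le\varepsilon/2$, to be chosen later. Set

$$q=1-1/K,\qquad\delta=\frac{\gamma\varepsilon}{32K},\qquad\mathcal I=\{1-T_0,\dots,T\}.$$

Let $\Gamma$ be the matrix indexed by $\mathcal I$ with $\Gamma_{ij}=(\gamma/K)q^{|i-j|}$ if $i,j\ge1$, and $\Gamma_{ij}=0$ otherwise. Its row sums are at most $2\gamma$. Thus the spectrum of $G=\mathrm{Id}-\Gamma$ lies in $[1-2\gamma,1+2\gamma]\subset[3/4,5/4]$. Since $q^K\le1/2$, we also have

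$$\|\Gamma\xi\|_\infty\le4\gamma M\quad\text{if $\xi\ge0$ has sum at most $MK$ on any $K$ consecutive positive indices.}\tag{3.6}$$

Choose a basis $(u_i)$ of $\mathbb H=\mathbb R^{\mathcal I}$ with Gram matrix $G$, and write $\Phi\xi=\sum_i\xi_iu_i$. Then $\langle u_i,\Phi\xi\rangle=\xi_i-(\Gamma\xi)_i$. Define

$$\ell_i(x)=1+\eta q^{i_+}-\langle u_i,x\rangle.$$

For an interval $I\subset\mathcal I$, let $u_I$ and $\ell_I$ be the averages of $u_i$ and $\ell_i$ over $I$.

Any nonempty family of disjoint intervals, called *cells*, defines an SFP with $C=\mathbb H$ and $\mathbb H_1=\mathbb R\times\mathbb R^{\mathcal I}$ as follows:

$$\mathcal P_1x=\big(0,\delta^{-1/2}(\langle u_i,x\rangle)_i\big),\qquad e_I=\big(1,\delta^{1/2}\mathbf 1_I/|I|\big),$$

$$Q_1=\{v:\langle e_I,v\rangle\ge\ell_I(0)\text{ for all cells }I\}.$$

Note that $\langle e_I,\mathcal P_1x\rangle=\langle u_I,x\rangle$. The point $\hat x$ with $\langle u_i,\hat x\rangle=2$ for all $i$ solves each of these problems. Thus, for $a_0=0$,

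$$R^2\le6(T_0+T),\qquad L=1+\|\mathcal P_1\|^2\le2/\delta.\tag{3.7}$$

**Lemma 3.1.** *Suppose that $\max_I\ell_I(x)>0$, and let $\sigma>0$ be the unique root of $\sum_I|I|(\ell_I(x)-\sigma)_+=\delta\sigma$. Put $\omega_I=|I|(\ell_I(x)-\sigma)_+/\delta$. Then*

$$F(x)=-\sum_I\omega_Iu_I,\qquad2f(x)=\sum_I\omega_I\ell_I(x)\ge\sigma^2,\qquad\sigma\ge\frac{\max_I\ell_I(x)}{1+\delta}.$$

*Adding cells $J$ with $\ell_J(x)\le\sigma$ changes neither $f(x)$ nor $F(x)$.*

**Proof.** We have $\sum_I\omega_I=\sigma$. The point $v=\mathcal P_1x+\sum_I\omega_Ie_I$ satisfies

$$\langle e_I,v\rangle-\ell_I(0)=\sigma-\ell_I(x)+(\ell_I(x)-\sigma)_+\ge0,$$

with equality when $\omega_I>0$. Hence $v=P_{Q_1}(\mathcal P_1x)$ by Lemma 2.1, which gives the formulas for $F$ and $f$. The other assertions follow from the equation for $\sigma$. □

We call a cell *active* if $\omega_I>0$. In the situation of Lemma 3.1 there is at least one active cell.

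The cells are chosen while the algorithm runs from $a_{-k}=\dots=a_0=0$.

- At time $0$, create the cell $I_0=\{1-T_0,\dots,0\}$.
- At time $1\le n<T$, let $s_n$ be the largest index covered so far. Put $J_n=\{s_n+1,\dots,n\}$ and $v_n=\ell_{J_n}(b_n)$. Create $J_n$ if and only if $(1+\delta)\ell_I(b_n)\le v_n$ for every existing cell $I$.
- At each time $n<T$, after this decision, give the algorithm the values $f(b_n)$ and $F(b_n)$ for the current family of cells.
- At time $T$, create a last cell from the remaining indices.

All the resulting half-spaces $U_n$ contain $\hat x$, so this run is well defined and $\|a_n\|$ is nondecreasing. Let $\tau(i)$ be the time at which the cell containing $i$ is created; it is the right endpoint of that cell.

By Lemma 2.1, $a_n$ is a nonnegative combination of the $u_I$ for cells created before time $n$. Hence $b_n=\Phi\beta^n$, where $\beta^n$ is constant on cells and vanishes beyond $s_n$. We call a time $1\le n<T$ *good* if

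$$n-s_n\le K/2,\qquad\|\Gamma\beta^n\|_\infty\le\eta,\qquad\sum_{i=1}^{s_n}(\varepsilon-\beta_i^n)_+\le\varepsilon K/2.\tag{3.8}$$

Time $0$ is good by convention.

**Lemma 3.2.** *At a good time $n$ the following statements hold.*

(a) *Cells created later do not change $f(b_n)$ or $F(b_n)$, and $f(b_n)\ge1/2$.*

(b) *$U_n=\{z:\langle\Phi p^n,z\rangle\ge t_n\}$, where $t_n\le\alpha_n/2+\eta\le9/8$ and $p^n$ is a probability vector, constant on cells and supported on the active cells.*

(c) *If a cell is created at time $n$, it is the only active cell, and $t_n\ge\alpha_n/2-2\eta\ge3\varepsilon$.*

(d) *Every active cell $I$ satisfies $\langle u_I,b_n\rangle<\eta$, and $\beta_i^n<\varepsilon$ for $i\in I$.*

*Moreover, if all times $n<T$ are good, then*

$$\mathcal E_T\ge\frac{\gamma\varepsilon}{1536\,K(T_0+T)}.\tag{3.9}$$

**Proof.** Let $n\ge1$, $s=s_n$ and $w=n-s$. For $i>s$ we have $\ell_i(b_n)=1+q^{i-s}h$, where

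$$h=\eta q^s+\frac\gamma K\sum_{j=1}^sq^{s-j}\beta_j^n\ge\eta q^s+\gamma\varepsilon(1-q^s)-\frac{\gamma\varepsilon}2\ge\frac{\gamma\varepsilon}2=16K\delta.$$

Let $A_w$ be the average of $q,\dots,q^w$. Then $v_n=1+hA_w$, and $v_n\le1+2\eta\le2$ by (3.8). Every later cell $J$ lies beyond $s$ and ends beyond $n$, so $\ell_J(b_n)\le1+hA_{w+1}$. Since $q^i-q^{w+1}\ge(w+1-i)q^w/K$ for $i\le w$, and $q^w\ge1/2$,

$$A_w-A_{w+1}=\frac{A_w-q^{w+1}}{w+1}\ge\frac1{4K}.$$

Let $\sigma$ be the root in Lemma 3.1 at time $n$. Whether or not $J_n$ is created, some cell has value at least $v_n/(1+\delta)$ at $b_n$. Thus

$$\sigma\ge\frac{v_n}{(1+\delta)^2}\ge v_n-4\delta\ge1+hA_{w+1}\ge1.$$

For $n=0$, put $v_0=1+\eta$. Then $\sigma\ge v_0/(1+\delta)\ge1+\eta q$, and all later cells have value at most $1+\eta q$ at $b_0=0$. This proves (a).

Put $p_i^n=\omega_I/(\sigma|I|)$ for $i$ in an existing cell $I$, put $p_i^n=0$ elsewhere, and let $\ell=\sum_ip_i^n\ell_i$. By Lemma 3.1, $U_n$ has the form stated in (b), with

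$$t_n=\ell(0)-(1-\alpha_n/2)\ell(b_n).$$

Since $1\le\ell(0)\le1+\eta$ and $\ell(b_n)\ge\sigma\ge1$, we obtain (b). If a cell is created, then $\sigma\ge v_n/(1+\delta)$, so no earlier cell is active and $\ell(b_n)=v_n\le1+2\eta$. This gives (c). An active cell has $\ell_I(b_n)>1$. Hence $\langle u_I,b_n\rangle<\eta$ and $\beta_i^n<2\eta\le\varepsilon$ on $I$, which is (d).

If all times are good, (a) shows that our run is the actual run of the algorithm on the final instance. The first cell $J$ created at a time $\ge n$ satisfies $\langle u_J,a_n\rangle\le0$, so $\ell_J(a_n)\ge1$. Lemma 3.1 then gives $f(a_n)\ge1/4$. Together with (a) and (3.7), this proves (3.9). □

The next theorem allows negative coefficients on the $m$ most recent steps. For $m=k$, its only sign condition concerns the first step $a_1-a_0$.

**Theorem 3.2.** *There is $c=c(B,\underline\alpha)>0$ with the following property. Let $1\le m\le k$ and $T\ge1$. Suppose that Algorithm 1 uses an admissible rule such that*

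$$\theta_n^j\ge0\quad\text{whenever }j\le k-m\text{ or }n-k+j=1.\tag{3.10}$$

*Then $\mathcal E_T\ge c/(mT)$.*

**Proof.** Let $r_0$ be the least positive integer with $(1-\frac1{5B})^{-r_0}\ge4/\varepsilon$, and take

$$D=2r_0m,\quad K=\lceil72BD/\varepsilon\rceil,\quad\eta=\frac\varepsilon2,\quad\gamma=\frac\eta{1080B},\quad T_0=\lceil100BT/\varepsilon^2\rceil.$$

By (3.9), it suffices to show that all times are good. We have $a_1=t_0\Phi\mathbf 1_{I_0}$ and

$$\|a_1\|^2=t_0^2T_0\ge900BT.\tag{3.11}$$

We prove by induction on $n\ge1$ that all times before $n$ are good and that $a_l=\rho_l\Phi\xi^l$ for $1\le l\le n$, where:

(H1) $\rho_1=1$, $\xi^1=t_0\mathbf 1_{I_0}$, and $\sum_{1\le l<n}|\rho_{l+1}-\rho_l|\le1/(20B)$.

(H2) For $1\le l<n$, the vector $p^l$ vanishes on $I_0$, the increment $\Delta^l=\xi^{l+1}-\xi^l$ is a nonnegative multiple of $p^l$, and

$$\sum_i\Delta_i^l(\xi_i^l+\xi_i^{l+1}-4)\le0.\tag{3.12}$$

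(H3) $\xi_i^l\ge2\varepsilon$ whenever $\tau(i)<l\le n$.

This holds for $n=1$. Assume it for some $n<T$. The induction step consists of six claims.

**Claim 1.** For $1\le l\le n$ and $l'=\max\{1,l-m\}$,

$$\beta^l\ge0.9\,\xi^l-2B(\xi^l-\xi^{l'}),\qquad|\beta^l|\le3B\xi^l.\tag{3.13}$$

Let $\vartheta_j$ be the coefficient of $a_j-a_{j-1}$ in the sum (1.1) for $b_l$, with $\vartheta_j=0$ if this difference does not occur. Putting $\xi^0=0$ and $\rho_0=1$, we have

$$\beta^l=\rho_l\xi^l+\sum_{j=1}^l\vartheta_j\rho_j(\xi^j-\xi^{j-1})+\sum_{j=1}^l\vartheta_j(\rho_j-\rho_{j-1})\xi^{j-1}.$$

The vectors $\xi^j$ are nondecreasing in $j$. By (H1), $|\rho_j-1|\le0.05$ and the last sum is at most $0.05\,\xi^l$ in absolute value. By (3.10), $\vartheta_j\ge0$ for $j\le l'$. The claim follows.

Call $i$ *exposed at time $l$* if $\tau(i)<l$ and $\beta_i^l<\varepsilon$. In this case $\beta_i^l<\xi_i^l/2$ by (H3), and (3.13) gives

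$$\xi_i^{l'}<\Big(1-\frac1{5B}\Big)\xi_i^l.\tag{3.14}$$

In particular, no index of $I_0$ is exposed at any time up to $n$. By Lemma 3.2(d), if $\tau(i)<l<n$ and $\Delta_i^l>0$, then $i$ is exposed at time $l$.

**Claim 2.** If $i$ is exposed at time $l\le n$ and $l>\tau(i)+rD$ for an integer $r\ge1$, then $\xi_i^l\ge2^{r+2}$.

Suppose that $i$ is exposed at a time $l>\tau(i)+m$. By (3.14), $\Delta_i^j>0$ for some $j\in[l-m,l-1]$, so $i$ is also exposed at time $j$. If $l>\tau(i)+2m$, repeating this argument gives a time $l^*\in(l-2m,l-m]$ at which $i$ is exposed. Moreover,

$$\xi_i^{l^*}\le\xi_i^{l-m}<\Big(1-\frac1{5B}\Big)\xi_i^l.$$

Under the hypothesis of the claim we can do this $r_0r$ times. Thus (H3) gives $\xi_i^l\ge2\varepsilon(4/\varepsilon)^r\ge2^{r+2}$.

**Claim 3.** We have $l-s_l\le2D$ for $1\le l\le n$. In particular, all cells created so far, except $I_0$, have at most $2D$ elements.

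Suppose that $l>s+2D$, where $s=s_l$. No cell is created at the times $s+1,\dots,l-1$. For $s+D<j<l$, Claim 2 shows that $\xi_i^j\ge8$ whenever $\Delta_i^j>0$. Hence (3.12) forces $\Delta^j=0$.

By (3.14), no index is exposed at the time $s+D+m+1$, which is less than $l$. This time is good and no cell is created at it. So some earlier cell is active, and its indices are exposed by Lemma 3.2(d). This is a contradiction.

**Claim 4.** Let $1\le l_0\le l_1\le n$ with $l_1-l_0\le D$, and put $Z=\xi^{l_1}-\xi^{l_0}$. Then

$$\sum_iZ_i\le18D,\qquad\sum_{\tau(i)<l_0-rD}Z_i\le9D\,2^{-r}\quad(r\ge1).\tag{3.15}$$

Summing (3.12) over $l_0\le l<l_1$ gives

$$\sum_iZ_i(2\xi_i^{l_0}+Z_i-4)\le0.$$

Suppose that $Z_i>0$ and $\tau(i)<l_0-rD$ with $r\ge1$. Applying Claim 2 at the first time $l\ge l_0$ with $\Delta_i^l>0$, we find $\xi_i^{l_0}\ge2^{r+2}$. The corresponding term is therefore at least $2^{r+2}Z_i$.

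The other indices with $Z_i>0$ are positive and satisfy $l_0-D\le\tau(i)<l_1$. By Claim 3 there are at most $4D$ of them. Each contributes at least $Z_i^2-4Z_i\ge2Z_i-9$. Both estimates in (3.15) follow.

**Claim 5.** Time $n$ is good, and $\|\Gamma\xi^n\|_\infty\le\eta$.

Divide the positive times into consecutive blocks of length $D$. Apply (3.15) to a block and to all the later ones. It shows that the sum of $\xi_i^n$ over the indices created in that block is at most

$$18D+18D+\sum_{r\ge1}9D\,2^{-r}=45D.$$

By Claim 3, those of $K$ consecutive positive indices that have already been created have creation times in at most $K/D+4\le2K/D$ blocks. The sum of $\xi^n$ over them is thus at most $90K$. Now (3.6) and (3.13) give

$$\|\Gamma\xi^n\|_\infty\le360\gamma\le\eta,\qquad\|\Gamma\beta^n\|_\infty\le1080B\gamma=\eta.$$

By (H3), (3.13) and (3.15), with $n'=\max\{1,n-m\}$,

$$\sum_{i=1}^{s_n}(\varepsilon-\beta_i^n)_+\le2B\|\xi^n-\xi^{n'}\|_1\le36BD\le\varepsilon K/2.$$

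Finally, $n-s_n\le2D\le K/2$. This proves the claim.

**Claim 6.** Conditions (H1)–(H3) hold with $n+1$ in place of $n$.

Since no index of $I_0$ is exposed, $p^n$ vanishes on $I_0$. Put $g=\Phi p^n$. Lemma 2.1 gives $a_{n+1}=\mu a_n+\nu g$, where $\mu,\nu\ge0$ are multipliers for $V_n$ and $U_n$. If $a_n\in U_n$, we take $\mu=1$ and $\nu=0$. Set $\rho_{n+1}=\mu\rho_n$. Then $a_{n+1}-\rho_{n+1}a_1$ lies in $\operatorname{span}\{u_i:i\ge1\}$, which is orthogonal to $a_1$.

Choose $z$ in this span with $\langle u_i,z\rangle=2$ for all $i\ge1$. Then $\|z\|^2\le6T$. The point $a_1+z$ belongs to $V_1$ and to $U_1,\dots,U_n$. By Lemma 2.1 it belongs successively to $V_2,\dots,V_{n+1}$. Hence

$$\|a_{n+1}-a_1-z\|^2\le\|a_1+z\|^2-\|a_{n+1}\|^2\le6T.$$

Taking orthogonal components and using (3.11), we obtain

$$|\rho_{n+1}-1|\le0.1,\qquad\|a_{n+1}-\rho_{n+1}a_1\|^2\le24T.\tag{3.16}$$

We may therefore put $\Delta^n=\nu p^n/\rho_{n+1}$ and $\xi^{n+1}=\xi^n+\Delta^n$, so that $a_{n+1}=\rho_{n+1}\Phi\xi^{n+1}$.

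If $\nu>0$, then $\langle g,a_{n+1}\rangle=t_n\le9/8$. In all cases, therefore, $\langle\Delta^n,G(\xi^n+\Delta^n)\rangle\le\frac54\|\Delta^n\|_1$. By Claim 5,

$$\langle\Delta^n,\xi^n\rangle+\tfrac34\|\Delta^n\|_2^2\le(\tfrac54+\eta)\|\Delta^n\|_1\le2\|\Delta^n\|_1,$$

which implies (3.12). If a cell $J$ is created at time $n$, then for $i\in J$,

$$3\varepsilon\le t_n\le\langle u_J,a_{n+1}\rangle\le\rho_{n+1}\xi_i^{n+1}.$$

Thus (H2) and (H3) hold.

Since $\mu>0$, the constraint $V_n$ is tight, that is, $(1-\mu)\|a_n\|^2=\nu\langle g,a_n\rangle$. If $\nu>0$, then $-1.1\eta\le\langle g,a_n\rangle<t_n\le9/8$. Consequently,

$$|\rho_{n+1}-\rho_n|=\rho_n\rho_{n+1}\|\Delta^n\|_1\frac{|\langle g,a_n\rangle|}{\|a_n\|^2}\le\frac{2\|\Delta^n\|_1}{900BT}.$$

The same estimate was obtained at every earlier step. The vector $\xi^{n+1}-\xi^1$ has at most $T$ nonzero entries, and its squared Euclidean norm is at most $49T$ by (3.16). Hence $\sum_{l=1}^n\|\Delta^l\|_1\le7T$, and

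$$\sum_{l=1}^n|\rho_{l+1}-\rho_l|\le\frac{14}{900B}\le\frac1{20B}.$$

This proves (H1) and completes the induction. □

We now turn to the shrinking algorithm.

**Theorem 3.3.** *There is $c=c(B,\underline\alpha)>0$ such that, for all $k,T\ge1$, Algorithm 2 with an admissible rule satisfies:*

(i) *$\mathcal E_T\ge c/(kT)$ if the rule is averaging;*

(ii) *$\mathcal E_T\ge c/(k^6T)$ if $\alpha_n=\alpha$ is constant;*

(iii) *$\mathcal E_T\ge c/T$ if all $\theta_n^j$ are nonnegative.*

**Proof.** Take $T_0=1$ and write $a_l=\Phi\xi^l$.

We treat (i) and (ii) together. We have $b_n=\sum_{j=0}^kw_ja_{n-j}$ with $\sum_jw_j=1$ and $\sum_j|w_j|\le\Lambda$, where $\Lambda=1$ in case (i) and $\Lambda=1+2Bk$ in case (ii). Put $D=2k+1$ and

$$\eta=\begin{cases}\varepsilon/2&\text{in case (i)},\\ \varepsilon^2/(121\Lambda^2D)&\text{in case (ii)},\end{cases}\qquad\gamma=\frac\eta{96\Lambda},\qquad K=\lceil38\Lambda D/\varepsilon\rceil.$$

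With these values, (3.9) gives the asserted bounds. We prove by induction that each time $n<T$ is good and that only cells created in $[n-k,n]$ are active at time $n$.

This holds for $n=0$. Assume it for all times before some $n\ge1$. Since some cell is active at each of these times, $l-s_l\le k+1$ for $1\le l\le n$. Hence the cells have at most $k+1$ elements, and $p^l$ is supported in $[l-2k,l]$ for $l<n$.

**Claim 1.** For $r\le n$, we have $\|\Gamma\xi^r\|_\infty\le96\gamma$, and the sum of $\xi^r$ over any $W\ge D$ consecutive indices is at most $18W$.

By Lemma 2.1, $\xi^r=\sum_{l<r}\mu_lp^l$, where $\mu_l\ge0$ and $\langle p^l,G\xi^r\rangle=t_l$ whenever $\mu_l>0$. Put $M=\|\Gamma\xi^r\|_\infty$. Let $\pi$ be the part of this sum coming from at most $D$ consecutive times. Then $0\le\pi\le\xi^r$, and $\pi$ has at most $2D$ nonzero entries. Therefore

$$\frac{\|\pi\|_1^2}{2D}\le\langle\pi,\xi^r\rangle=\langle\pi,G\xi^r\rangle+\langle\pi,\Gamma\xi^r\rangle\le(2+M)\|\pi\|_1.$$

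Only $W+2k$ consecutive times can contribute to $W$ consecutive indices. They form at most $3W/D$ such groups, so the sum in question is at most $6W(2+M)$. By (3.6), $M\le24\gamma(2+M)$. Hence $M\le96\gamma\le1$, and the claim follows.

**Claim 2.** Every cell $I$ created before time $r=n-k$ satisfies $\langle u_I,b_n\rangle\ge2\varepsilon$.

The algorithm retains all half-spaces, so Lemma 3.2(c) gives $\langle u_I,a_l\rangle\ge3\varepsilon$ for $r\le l\le n$. This settles case (i).

In case (ii), fix $r<l\le n$. Let $X$ be the set of indices created at times in $[r,l)$, and let $Y=\mathcal I\cap[r-2k,s_r]$. Both sets have at most $D$ elements. Choose $z$ with

$$\langle u_i,z\rangle=\begin{cases}\alpha/2+2\eta,&i\in X,\\3\eta,&i\in Y,\\0,&\text{otherwise.}\end{cases}$$

These numbers are nonnegative, so $a_r+z\in W_{r-1}$. A cell $J$ that is active at a time in $[r,l)$ lies in $X$ or in $Y$. In the first case $\langle u_J,a_r\rangle\ge-\eta$ by Claim 1. In the second case $\langle u_J,a_r\rangle\ge\alpha/2-2\eta$ by Lemma 3.2(c). In both cases $\langle u_J,a_r+z\rangle\ge\alpha/2+\eta$. Thus $a_r+z\in W_{l-1}$ by Lemma 3.2(b).

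Since $a_l\in W_{r-1}$, Lemma 2.1 and Claim 1 now give

$$\begin{aligned}\|a_l-a_r\|^2&\le\|a_l\|^2-\|a_r\|^2\le2\langle a_r,z\rangle+\|z\|^2\\&\le108\eta D+\frac{|X|(\alpha/2+2\eta)^2+9\eta^2D}{1-2\gamma}.\end{aligned}$$

On the other hand, each cell $J\subset X$ has $\langle u_J,a_r\rangle\le0$ and $\langle u_J,a_l\rangle\ge\alpha/2-2\eta$. Applying the Cauchy–Schwarz inequality on each cell, we obtain

$$(1+2\gamma)\|a_l-a_r\|^2\ge\sum_i\langle u_i,a_l-a_r\rangle^2\ge|X|(\alpha/2-2\eta)^2+\langle u_I,a_l-a_r\rangle^2.$$

We combine these estimates, using $\eta\le1/8$, $\gamma\le\eta/96$ and $(1+2\gamma)/(1-2\gamma)\le1+\eta$. This gives

$$\langle u_I,a_l-a_r\rangle^2\le(109+8+2+2)\eta D=\varepsilon^2/\Lambda^2.$$

Hence $\langle u_I,b_n\rangle\ge\langle u_I,a_r\rangle-\varepsilon\ge2\varepsilon$, as claimed.

**Claim 3.** Time $n$ is good, and no cell created before time $n-k$ is active.

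Claim 1 gives $\|\Gamma\beta^n\|_\infty\le96\Lambda\gamma=\eta$. By Claim 2, $\beta_i^n\ge2\varepsilon-\eta\ge\varepsilon$ if $\tau(i)<n-k$. The other indices up to $s_n$ lie in $[n-2k,n]$, so Claim 1 yields

$$\sum_{i=1}^{s_n}(\varepsilon-\beta_i^n)_+\le\varepsilon D+18\Lambda D\le\varepsilon K/2.$$

Also $n-s_n\le k+1\le K/2$. Thus time $n$ is good. The second assertion follows from Claim 2 and Lemma 3.2(d). This proves (i) and (ii).

For (iii), take $K=2$, $\eta=\varepsilon/2$ and $\gamma=\eta/(8B)$. Suppose that all times before $n\ge1$ are good and that a cell, necessarily a singleton, was created at each of them. For $1\le l\le n$, let $\Gamma_l$ be the principal submatrix of $\Gamma$ on $\{0,\dots,l-1\}$. The vector

$$\sum_{j\ge0}\Gamma_l^j(t_0,\dots,t_{l-1})^{\top},$$

extended by zeros, is nonnegative. Its image under $\Phi$ satisfies all constraints of $W_{l-1}$ with equality, so this vector equals $\xi^l$ by Lemma 2.1.

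It follows that $\xi^l$ is nondecreasing in $l$ and that $3\varepsilon\le\xi_i^l\le2$ for $i<l$. Since $0\le\theta_n^j\le B$, we get $\xi^n\le\beta^n\le2B\xi^n$. Hence time $n$ is good. By Lemma 3.2(d), no earlier cell is active, so a cell is created at time $n$. Induction and (3.9) complete the proof. □

**Remark 3.2.** The hard instances are finite-dimensional SFPs with $C=\mathbb H$ and a polyhedral set $Q_1$. Thus the lower bounds also hold for the SFP with multiple output sets, that is, for Algorithms 3 and 4 of [1]. As usual in worst-case analysis, the instance depends on the rule and on $T$, and its dimension grows with $T$.

## 4. Corollaries

The rule (3.4) with $\alpha_n=\max\{1,\underline\alpha\}$ is admissible and averaging. It always gives $a_1-a_0$ the coefficient zero. Our first corollary therefore follows from Theorem 3.1, Theorem 3.2 with $m=k$, and Theorem 3.3(i).

**Corollary 4.1.** *Let $1\le k\le T-2$. Consider either Algorithm 1 with the admissible rules that never give $a_1-a_0$ a negative coefficient, or Algorithm 2 with the admissible averaging rules. Then*

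$$\frac{c(B,\underline\alpha)}{kT}\le\inf_{\text{rules}}\mathcal E_T\le\frac{16}{(k+2)T}.$$

*In particular, within these classes the rate $O(T^{-2})$ is attainable if and only if $k$ is of order $T$.*

Nonnegative parameters satisfy (3.10) with $m=1$. Combining this with Theorem 3.3(iii) and with Theorem 3.1 for $k=0$, we obtain the next result.

**Corollary 4.2.** *Let $T\ge2$. For either algorithm and every $k\ge1$, each admissible rule with nonnegative inertial parameters has $\mathcal E_T\ge c(B,\underline\alpha)/T$. Without inertia, and with $\alpha_n\in[1,2)$, we have $\mathcal E_T\le8/T$.*

Under a linear error bound, Pang [12, Theorem 4.8] proved the rate $O(1/n)$ for the squared error of Haugazeau's algorithm. With (3.4), an estimate of this type gains a factor of order $k$ for large $n$, at every iterate.

**Corollary 4.3.** *Use either algorithm with the parameters of Theorem 3.1. Suppose that $\operatorname{dist}(x,\Omega)\le\kappa\sqrt{2f(x)/L}$ for some $\kappa>0$ whenever $\|x-a_0\|\le R$. Then, for $n\ge k+2$ and $r=\lfloor n/(k+2)\rfloor$,*

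$$\|a_n-a_*\|^2\le R^2\max\Big\{2^{-r/2},\ \frac{64\kappa^2}{(k+2)^2r}\Big\}.$$

**Proof.** Put $\varphi_r=R^2-\|a_{rd}-a_0\|^2$, where $d=k+2$. The point $z_d$ in the proof of Theorem 3.1 is a convex combination of iterates up to $a_{rd}$. Hence $\|z_d-a_0\|\le\|a_{rd}-a_0\|\le R$. Since $R\le\|z_d-a_0\|+\operatorname{dist}(z_d,\Omega)$, (3.5) gives $\varphi_r\le4\kappa R\sqrt{S_r}/d$. By (3.2),

$$\varphi_r^2\le M(\varphi_{r-1}-\varphi_r),\qquad M=16\kappa^2R^2/d^2.$$

Suppose that $\varphi_r>0$. For each $1\le j\le r$, either $\varphi_j\le\varphi_{j-1}/2$, or

$$\frac1{\varphi_j}-\frac1{\varphi_{j-1}}\ge\frac{\varphi_j}{M\varphi_{j-1}}\ge\frac1{2M}.$$

One of these alternatives occurs at least $r/2$ times. Hence $\varphi_r\le\max\{2^{-r/2}R^2,4M/r\}$, which also holds if $\varphi_r=0$. Finally, $\|a_n-a_*\|^2\le\varphi_r$ by (3.2). □

## 5. Conclusions

For the classes of rules in Corollary 4.1 and $k\le T-2$, the best possible worst-case gain from $k$ inertial steps is a factor of order $k$. It is attained by explicit nonpositive parameters, and adaptive choices cannot improve its order. Bounded nonnegative inertia gains at most a constant factor, however many steps it uses.

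Two questions are not settled here. We do not know whether the sign condition on the first step can be removed from Theorem 3.2. For the shrinking algorithm with general bounded inertial parameters, we have proved the order $1/T$ for fixed $k$ only with constant relaxation, and the factor $k^6$ in that bound is probably not optimal.
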